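# Block Sensitivity as a Measure of How Many Words a Classifier Must Read

Claude

*Autonomous unpublished manuscript*

## Abstract

Hahn, Jurafsky, and Futrell (2021) proposed a probabilistic version of block sensitivity as a complexity measure for sequence classification. We show that, up to a quasi-polynomial and a small classification error, it measures the number of words that a classifier has to read. Under any smoothed $k$-gram distribution, a task of average block sensitivity $s$ can be solved with error $\varepsilon$ by adaptively reading $\exp(\operatorname{polylog}(s/\varepsilon))$ words, whatever the input length. Conversely, a classifier that reads $D$ words has block sensitivity at most $D$. For uniform bits and constant error, our bound is $s^{O(\log s)}$, where junta theorems give $2^{O(s)}$. We also prove that no polynomial bound holds, by constructing tasks that require $s^{\Omega(\log\log s)}$ reads. These results give an average-case counterpart of Nisan's theorem on block sensitivity and decision trees.

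## 1 Introduction

What does the sensitivity of a task say about the computation needed to solve it? Hahn et al. (2021) measure sensitivity by splitting an input into blocks, redrawing each block from the data distribution, and adding up the resulting variances of the label. They prove that simple lexical classifiers have bounded sensitivity, and find that the measure tracks difficulty across fifteen NLP tasks. A complexity measure should also support the converse: a task with a low score should have a simple solution.

Existing theory gives only weak converses. Nisan (1991) and Huang (2019) relate sensitivity to decision tree depth, but they need a bound at *every* input. Friedgut's (1998) junta theorem needs only an average bound, but yields a classifier that reads exponentially many symbols. The recent proof of the Aaronson–Ambainis conjecture (Turturean, 2026) gives polynomial bounds when typical inputs have small fractional certificates. That hypothesis constrains all possible changes to an input, whereas Hahn et al. weight each change by its probability.

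We prove a converse in terms of **reading complexity**, the number of words that a classifier must inspect when it may choose each position after seeing the previous ones. Every task with low average block sensitivity has low reading complexity, even when the words are statistically dependent.

Section 2 states the results. Section 3 proves the upper bound for independent inputs, and Section 4 extends it to $k$-gram models. Section 5 shows that the bound cannot be polynomial, and traces this to the use of variance in the definition. Section 6 discusses related work.

## 2 Sensitivity and Reading Complexity

### 2.1 Formal Definitions

Let $\Sigma$ be a finite vocabulary with at least two words, and let $X$ have distribution $\Pi$ on $\Sigma^n$. A task is a function $f:\Sigma^n\to\{-1,1\}$. Write $x_{-P}$ for the words outside a block $P\subseteq[n]$. Following Hahn et al., define
$$s(f,x,P)=\operatorname{Var}\big(f(X)\mid X_{-P}=x_{-P}\big),$$
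$$bs(f,x)=\max_{P_1,P_2,\dots}\ \sum_i s(f,x,P_i),\qquad \widehat{bs}(f)=\mathbb E\,bs(f,X).$$
The maximum is over partitions of $[n]$, or equivalently over families of disjoint blocks.

The **reading complexity** $D_\varepsilon(f)$ is the least depth of a decision tree that reads one word at each node and differs from $f$ with probability at most $\varepsilon$ under $\Pi$.

We call $\Pi$ an **$\alpha$-smoothed $k$-gram model** if every probability $\Pr[X_j=a\mid X_1,\dots,X_{j-1}]$ is at least $\alpha$ and depends on the past only through the last $k-1$ words. These probabilities may vary with $j$. Note that $\alpha\le1/2$. The letter $C$ denotes absolute constants.

### 2.2 Main Results

**Theorem 1.** *Let $\Pi$ be an $\alpha$-smoothed $k$-gram model, let $s\ge\max\{2,\widehat{bs}(f)\}$, and let $0<\varepsilon\le1/2$. Then, for every input length,*
$$D_\varepsilon(f)\le\exp\Big(Ck^2\ln^2\frac1\alpha\ \ln^3\frac{s}{\alpha^k\varepsilon}\Big).$$
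*If the words are independent ($k=1$), then*
$$D_\varepsilon(f)\le\exp\Big(C\ln^2\frac1\alpha\ \ln^2\frac s\varepsilon\Big).$$

The reverse direction is immediate and holds for any $\Pi$. If a tree reads $D$ words of $x$, then only blocks containing one of these words have nonzero variance, so its block sensitivity at $x$ is at most $D$.

Together, the two directions give a characterization. Let $\widehat{bs}_\varepsilon(f)$ be the least average block sensitivity of a task that differs from $f$ with probability at most $\varepsilon$. For fixed $\alpha$ and $k$,
$$\widehat{bs}_\varepsilon(f)\le D_\varepsilon(f),\qquad D_{2\varepsilon}(f)\le\exp\Big(O\Big(\ln^3\frac{2+\widehat{bs}_\varepsilon(f)}{\varepsilon}\Big)\Big).$$

The corresponding worst-case measures are polynomially related. These average-case measures are not.

**Theorem 2.** *For arbitrarily large $s$, there is a task $f$ on uniformly random bits with*
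$$\widehat{bs}(f)\le s\qquad\text{and}\qquad D_{1/4}(f)\ge s^{(\ln\ln s)/18}.$$

**Why let the partition depend on the input?** For independent words, the average score of a *fixed* partition is at most that of the partition into single words, by the Efron–Stein inequality. This score is at most $2w$ for the tribes function, an OR of $2^w$ disjoint ANDs of $w$ bits (Ben-Or and Linial, 1985). Yet that function has $D_{1/4}=\Omega(2^w)$, by the argument at the end of the proof of Theorem 2. Theorem 1 therefore depends on maximizing separately for each input.

## 3 Reading Bounds for Independent Inputs

We prove a statement general enough to be reused in Section 4. Suppose that the coordinates form a rooted forest whose trees have at most $\ell$ vertices. Each coordinate has a *level* in $\{0,\dots,h-1\}$, where $h\le\ell$, and its proper descendants have smaller levels. Let $I_j$ consist of $j$ and its descendants. A block is **closed** if it is a union of sets $I_j$. Define $bs^*$ like $bs$, using only families of disjoint closed blocks.

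**Proposition 3.** *Let $\pi=\bigotimes_i\pi_i$ be a finite product distribution in which every atom of every $\pi_i$ has mass at least $\alpha$, where $\alpha\le1/2$. Let $s\ge2$ and $0<\varepsilon\le1/2$. If $F$ is $\{-1,1\}$-valued and $\mathbb E_{x\sim\pi}\,bs^*(F,x)\le s$, then*
$$D_\varepsilon(F)\le\exp\Big(Ch\ln^2\frac1\alpha\ \ln^2\frac{\ell s}\varepsilon\Big).$$

Taking $h=\ell=1$ gives the second bound of Theorem 1.

The classifier reads influential coordinates until all influences are tiny. To show that the label is then nearly determined, we reveal further coordinates in random order. An undetermined binary label would force some influences to become large along the way. But rapid growth of influences produces many disjoint sensitive blocks, so it must be rare, and we can suppress it at little cost by averaging coordinates out.

### 3.1 Analysis on Product Spaces

Let $E_j$ average over coordinate $j$, and put $L_j=1-E_j$. For a function $g$, the **influence** of $j$ is $p_j=\|L_jg\|_2^2$. Also put $\sigma(z)=\sum_j|L_jg(z)|$. In the orthogonal decomposition $g=\sum_Sg_S$ (O'Donnell, 2014, Ch. 8), we have $L_jg=\sum_{S\ni j}g_S$.

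We fix the following parameters:
$$B=20\ell s/\varepsilon,\quad \delta=B^{-2},\quad \rho=1-\delta,\quad d=B^{10},\quad \theta=\alpha^{16}B^{-36},\quad \lambda=1/\log_2(1/\alpha),$$
$$\Lambda=(8d)^{1/\lambda},\quad m=1+8d/\theta,\quad \chi=\ell m^2\Lambda,\quad R=24\ln(8d\chi B^4).$$
Thus $B\ge80$, $\lambda\le1$, and $R=O(\ln(1/\alpha)\ln B)$.

Since $F$ is $\{-1,1\}$-valued, $\|L_jF\|_1=\|L_jF\|_2^2\le\mathbb E\,s(F,x,I_j)$. The sets $I_j$ at one level are disjoint, so
$$\sum_j\|L_jF\|_1=\sum_j\|L_jF\|_2^2\le hs\le B.\tag{1}$$
Let $T=\prod_j(\rho+\delta E_j)$ be the noise operator, which multiplies $g_S$ by $\rho^{|S|}$. As $(1-\rho^{|S|})^2\le\delta|S|$, (1) gives
$$\|F-TF\|_2^2\le1/B.\tag{2}$$

Call $g$ **tame** if $g=T\tilde g$ with $|\tilde g|\le1$. Maximizing $t^re^{-2\delta t}$ over $t\ge0$ shows that a tame $g$ satisfies
$$\sum_S|S|^r\|g_S\|_2^2\le\delta^{-r}\qquad(r=1,3).\tag{3}$$

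We also need a pointwise bound. The *$ij$-plane* through $z$ consists of the points that agree with $z$ outside $\{i,j\}$. Let $H_{ij}(z)$ be the maximum of $(L_iL_jg)^2$ on this plane. For tame $g$,
$$\sum_{i\ne j}H_{ij}(z)\le2(\alpha\delta)^{-2}\qquad\text{for every }z.\tag{4}$$
To see this, let $\mu_i=\rho\mathbf 1_{z_i}+\delta\pi_i$, let $\mu=\bigotimes_i\mu_i$, and let $\zeta_{i,a}=\rho(\mathbf 1_a-\pi_i)/\mu_i$. Under $\mu_i$, the function $\zeta_{i,a}$ has mean zero and second moment at most $1/(\alpha\delta)$. At the point of the plane with entries $a,b$, the value of $L_iL_jg$ is $\mathbb E_\mu[\tilde g\,\zeta_{i,a}\zeta_{j,b}]$. Choose maximizing $a,b$ for each unordered pair $\{i,j\}$. The resulting products $\zeta_{i,a}\zeta_{j,b}$ are orthogonal under $\mu$, and Bessel's inequality gives (4).

### 3.2 How Influences Grow

Fix a tame $g$ and coordinates $j\ne i$. Setting $z_i=a$ changes the influence of $j$ from $p_j$ to $p_j(1+\phi_{ji}(a))$, where $\mathbb E\phi_{ji}=0$ and $0\le1+\phi_{ji}\le1/\alpha$. If $p_j=0$, take $\phi_{ji}=0$. Define
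$$\hat\phi_{ji}=\min\{\phi_{ji},1\},\qquad \psi_{ji}=\hat\phi_{ji}-\mathbb E\hat\phi_{ji},\qquad \beta_{ji}=\mathbb E[\phi_{ji}\hat\phi_{ji}]=\mathbb E[\phi_{ji}\psi_{ji}].$$
We omit subscripts when the pair is fixed. Since $\hat\phi^2\le\phi\hat\phi$,
$$\mathbb E\psi^2\le\mathbb E\hat\phi^2\le\beta,\qquad |\psi|\le2\min\{1,\sqrt{\beta/\alpha}\}.\tag{5}$$

The next lemma shows that $\beta_{ji}$ bounds the growth of an influence from above, and bounds the gain from biasing the input from below.

**Lemma 4.**

(a) $\mathbb E(1+\phi_{ji})^{1+\lambda}\le1+2\beta_{ji}$.

(b) $p_j\beta_{ji}\le8\|L_iL_jg\|_2^2$.

(c) *For every set $N$ not containing $j$,*
$$\mathbb E_z\Big[(L_jg)^2\prod_{i\in N}\Big(1+\frac{\psi_{ji}(z_i)}{12}\Big)\Big]\ge p_j\exp\Big(\frac1{24}\sum_{i\in N}\beta_{ji}\Big).$$

*Proof.* (a) If $\phi\le1$, use $(1+\phi)^\lambda\le1+\lambda\phi$. If $\phi>1$, use $(1+\phi)^\lambda\le\alpha^{-\lambda}=2$. In both cases $(1+\phi)^{1+\lambda}\le1+(1+\lambda)\phi+2\phi\hat\phi$. Now take expectations.

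(b) Put $u=L_jg$, $\bar u=E_iu$, and $v=u-\bar u=L_iL_jg$. Since $\bar u$ is independent of $\psi(z_i)$,
$$p_j\beta=\mathbb E[\psi(u^2-\bar u^2)]=\mathbb E[\psi(2\bar u+v)v].\tag{6}$$
By independence and (5), $\|\psi\bar u\|_2^2\le p_j\beta$. For any event $\mathcal E$, therefore,
$$\mathbb E[\mathbf 1_{\mathcal E}\psi(2\bar u+v)v]\le2\sqrt{p_j\beta}\,\|\mathbf 1_{\mathcal E}v\|_2+2\|\mathbf 1_{\mathcal E}v\|_2^2\le\tfrac12p_j\beta+4\|\mathbf 1_{\mathcal E}v\|_2^2.\tag{7}$$
Take $\mathcal E$ to be the whole space.

(c) Assume $p_j>0$. The probability measure $u^2\pi/p_j$ has $i$th marginal $(1+\phi_{ji})\pi_i$. By Jensen's inequality under this measure, the left side is at least
$$p_j\exp\sum_{i\in N}\mathbb E\big[(1+\phi_{ji})\ln(1+\psi_{ji}/12)\big].$$
We have $\mathbb E[(1+\phi)\psi]=\beta$. Also, since $\phi\hat\phi^2\le\phi\hat\phi$,
$$\mathbb E[(1+\phi)\psi^2]\le2\mathbb E[(1+\phi)\hat\phi^2]+2(\mathbb E\hat\phi)^2\le6\beta.$$
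As $\ln(1+t)\ge t-t^2$ for $|t|\le1/6$, each summand is at least $\beta/12-6\beta/144=\beta/24$. ∎

Call $p_j\beta_{ji}$ the **weight** of the pair $(j,i)$. The pair is **weak** if $\beta_{ji}\le\theta$. A coordinate $j$ is **rough** if $q_j>dp_j$, where $q_j=\sum_i\|L_iL_jg\|_2^2$.

**Lemma 5.** *The pairs with a rough member have total weight at most $B^{-3}$. The weak pairs have total weight at most $B^{-4}\|\sigma\|_1$.*

*Proof.* We have $q_j=\sum_{S\ni j}|S|\,\|g_S\|_2^2$. For rough $j$, Cauchy–Schwarz gives
$$q_j\le\frac{q_j^2}{dp_j}\le\frac1d\sum_{S\ni j}|S|^2\|g_S\|_2^2.$$
By Lemma 4(b) and (3), the first total is at most $16/(d\delta^3)\le B^{-3}$.

Let $W$ be the second total, and put $M=\theta^{-1/4}$. For a weak pair, let $\mathcal E_{ij}$ be the event that $\sigma>M$ somewhere on the $ij$-plane through $z$. We split (6) according to this event.

Within a plane, each point has conditional probability at least $\alpha^2$, and $H_{ij}$ is constant. Hence $\|\mathbf 1_{\mathcal E_{ij}}v\|_2^2\le\alpha^{-2}\mathbb E[\mathbf 1_{\sigma>M}H_{ij}]$. By (7), (4), and Markov's inequality, the events $\mathcal E_{ij}$ together contribute at most
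$$W/2+8\alpha^{-4}\delta^{-2}\|\sigma\|_1/M.$$

The function $\mathbf 1_{\mathcal E_{ij}^c}\psi\,(u+\bar u)$ is fixed by the self-adjoint projection $L_j$. The contribution of the complement therefore equals
$$\mathbb E\big[\mathbf 1_{\mathcal E_{ij}^c}\,\psi_{ji}\,(L_jg+E_iL_jg)\,L_ig\big].$$
Fix $i$ and $z$. If $z\notin\mathcal E_{ij}$ for some $j$, then $\sum_j|L_jg+E_iL_jg|\le\sigma+E_i\sigma\le2M$ at $z$. By (5), the complements together contribute at most $4M\sqrt{\theta/\alpha}\,\|\sigma\|_1$. Rearranging,
$$W\le24\alpha^{-4}\delta^{-2}\theta^{1/4}\|\sigma\|_1=24B^{-5}\|\sigma\|_1\le B^{-4}\|\sigma\|_1.\qquad∎$$

### 3.3 Revealing and Forgetting

Draw $x\sim\pi$. A *state* consists of a set $A$ of revealed coordinates, their values $x_A$, and a disjoint set $K$ of forgotten coordinates. All other coordinates are *free*. The current function $g$ is obtained from $TF$ by substituting $x_A$ and averaging over $K$. It is a tame function of the free coordinates, and all quantities above now refer to it. A coordinate that is not free has influence zero.

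Every decision below uses only the state and independent randomness. Hence, given the state, the unrevealed part of $x$ has its original product law. Neither revealing nor forgetting increases $p_j$ or $\|L_jg\|_1$ in expectation. In particular, (1) gives $\mathbb E\|\sigma\|_1\le B$ at all times. We track the potential
$$\Phi=\sum_jp_j^{1+\lambda}.$$

**Stage 1: the classifier.** In each round, reveal a free coordinate of largest influence, together with its ancestors. A round lowers the expected total influence by at least $\mathbb E\max_jp_j$. So for any integer $D\ge1$, there is a fixed number of rounds, less than $D$, after which $\mathbb E\max_jp_j\le B/D$. Stop there, and call the current function $g_0$. This stage reads at most $hD$ coordinates. By (3) and concavity,
$$\mathbb E\Phi(g_0)\le\delta^{-1}(B/D)^\lambda.\tag{8}$$

**Stage 2: the analysis.** Process the levels from highest to lowest, spending time $2\ln B$ on each. In a given state, consider the pairs $(j,i)$ of distinct free coordinates with $i$ at the current level. Among those that are not weak and have no rough member, call $(j,i)$ **dominated** if $p_i>\Lambda p_j$, and a **link** otherwise. Put
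$$N_j=\{i:(j,i)\text{ is a link}\},\qquad r_j=\sum_{i\in N_j}\beta_{ji}.$$
A pair under consideration is **exceptional** if it is weak, has a rough member, or is a link with $r_j>R$.

The state evolves as a continuous-time Markov chain with two kinds of transitions:

- Each free coordinate at the current level is revealed at rate $1$.
- Each free coordinate $j$ is forgotten at rate $\kappa_j=2\sum_{i:\,(j,i)\text{ exceptional}}\beta_{ji}$.

When the time for a level ends, its remaining free coordinates are forgotten. The stage lasts $2h\ln B\le B^2$ in total. Throughout it, no free coordinate lies above the current level or has a revealed descendant.

The next lemma is where partitions that depend on the input enter.

**Lemma 6.** *At every fixed time in Stage 2, $\ \mathbb E\sum_jp_je^{r_j/24}\le\chi s$.*

*Proof.* Links have no rough member, so Lemma 4(b) gives
$$r_j\le8d,\qquad \sum_{j:\,i\in N_j}p_j\beta_{ji}\le8dp_i.\tag{9}$$
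A link has $\beta_{ji}>\theta$ and $p_j\ge p_i/\Lambda$. Therefore each set $\{j\}\cup N_j$ has at most $m$ elements, and each coordinate belongs to at most $m\Lambda$ of these sets.

Say that two such sets conflict if they meet a common tree of the forest. Each set conflicts with at most $\chi$ sets, counting itself. By greedy coloring, there is a conflict-free family $\mathcal J$ of free indices, determined by the state, that carries at least a fraction $1/\chi$ of $\sum_jp_je^{r_j/24}$.

Obtain $x'$ from $x$ by redrawing each coordinate independently with probability $\delta$. Then $x'\sim\pi$. Given the state and $x'_A$, the rest of $x'$ still has its original product law. Put $F'=F(x'_A,\cdot)$ and $E_K=\prod_{i\in K}E_i$. On the coordinates outside $A$, we have $g=E_KT\,\mathbb E[F'\mid\text{state}]$. Since $L_j$ commutes with these averages,
$$(L_jg)^2\le E_KT\,\mathbb E[(L_jF')^2\mid\text{state}].$$
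Insert this into Lemma 4(c), and move the self-adjoint operator $E_KT$ onto the product. This gives
$$p_je^{r_j/24}\le\mathbb E\Big[(L_jF)^2(x')\prod_{i\in N_j}\big(1+\tau_{ji}(x'_i)\big)\ \Big|\ \text{state}\Big],\qquad \tau_{ji}=\frac{\rho\,\psi_{ji}}{12}.\tag{10}$$

We now produce this bias by resampling. For $j\in\mathcal J$, select each $i\in N_j$ independently with probability $\frac12-\tau_{ji}(x'_i)$. Let $P_j$ be the union of $I_j$ and the sets $I_i$ for selected $i$. The blocks $P_j$ are closed, pairwise disjoint, and disjoint from $A$. Moreover, $i\in N_j$ lies in $P_j$ only if it was selected, because neither $j$ nor any element of $N_j$ lies above the level of $i$.

Let $x''$ be $x'$ with $P_j$ redrawn. For $i\in N_j$, the probability that $x''_i=a$ is
$$\pi_i(a)\big(\tfrac12+\tau_{ji}(a)\big)+\tfrac12\pi_i(a)=\pi_i(a)\big(1+\tau_{ji}(a)\big).$$
Given the state and $x'_A$, the unrevealed coordinates of $x''$ are independent, and those outside $N_j$ have their original laws. The right side of (10) thus equals $\mathbb E[(L_jF)^2(x'')\mid\text{state}]$. Since $j\in P_j$, this is at most $\mathbb E[s(F,x',P_j)\mid\text{state}]$. Summing over $\mathcal J$ and averaging over states gives at most $\mathbb E\,bs^*(F,x')\le s$. ∎

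*Proof of Proposition 3.* We first bound the drift of $\Phi$, its expected instantaneous rate of change. By Lemma 4(a), revealing $i$ raises $p_j^{1+\lambda}$ by at most $2\beta_{ji}p_j^{1+\lambda}$ in expectation. Forgetting $j$ lowers $\Phi$ by at least $p_j^{1+\lambda}$. The rates $\kappa_j$ therefore cancel the exceptional pairs, and the drift is at most
$$2\sum_{(j,i)\text{ not exceptional}}\beta_{ji}\,p_j^{1+\lambda}.$$
The links in this sum contribute at most $R\Phi$. The dominated pairs with a given $i$ contribute at most $(p_i/\Lambda)^\lambda\cdot8dp_i=p_i^{1+\lambda}$, by Lemma 4(b). So the drift is at most $2(R+1)\Phi$. By (8) and Grönwall's inequality, at all times
$$\mathbb E\Phi\le e^{4(R+1)h\ln B}\,\delta^{-1}(B/D)^\lambda.$$
Choose the least $D$ for which the right side is at most $\theta B^{-3}$. Then $\ln D=O(h\ln^2(1/\alpha)\ln^2B)$.

At the end of Stage 2, $g$ is constant. Thus $\mathbb E\operatorname{Var}(g_0)$ is the expected total loss of variance, which has three sources.

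*Forgetting at rate $\kappa_j$.* Forgetting $j$ loses variance $p_j$, so the rate of loss is twice the weight of the exceptional pairs. By (9) and Lemma 6, the exceptional links have expected weight at most $8de^{-R/24}\chi s\le B^{-3}$. With Lemma 5, the expected rate of loss is at most $6B^{-3}$.

*Revealing.* Revealing $i$ loses $\|e_i\|_2^2$ in expectation, where $e_i(a)=\mathbb E[L_ig\mid z_i=a]$. If $p_i\le\theta$, this is at most $\|e_i\|_\infty\|e_i\|_1\le\sqrt{\theta/\alpha}\,\|L_ig\|_1$. Otherwise it is at most $p_i\le p_i^{1+\lambda}/\theta$. The expected rate of loss is at most $B\sqrt{\theta/\alpha}+\mathbb E\Phi/\theta\le2B^{-3}$.

*Ending a level.* While the level of $i$ is processed, $p_i$ has drift at most $-p_i$. At the end of that period, $\mathbb Ep_i\le B^{-2}\|L_iF\|_2^2$. By (1), forgetting the leftover coordinates of all levels loses at most $1/B$.

Altogether $\mathbb E\operatorname{Var}(g_0)\le9/B$. Let the classifier run Stage 1 and output the sign of the mean $\bar g_0$ of $g_0$. By (2), its error probability is at most
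$$\mathbb E(F(x)-\bar g_0)^2\le2\|F-TF\|_2^2+2\,\mathbb E\operatorname{Var}(g_0)\le20/B\le\varepsilon.$$
Its depth is at most $hD$. ∎

## 4 Reading Bounds for $k$-gram Models

Group the input into consecutive runs of $k$ words, allowing the last run to be shorter. This does not increase block sensitivity, and reading a group costs at most $k$ words. The groups form a Markov chain with transition probabilities at least $\alpha^k$.

It therefore suffices to treat a Markov chain on alphabets $\Sigma_j$ with $\Pr[X_j=b\mid X_{j-1}=a]\ge\alpha$, where $X_0$ is a dummy symbol, and to prove
$$D_\varepsilon(f)\le\exp\big(C\ln^2(1/\alpha)\ln^3(s/\alpha\varepsilon)\big).\tag{11}$$
Note that $|\Sigma_j|\le1/\alpha$. Let $\ell=2^h$ be the least power of two that is at least $4s/(\alpha^3\varepsilon)$. We first show that the classifier can make up every $\ell$th word without reading it.

**Lemma 7.** *There are a residue class $\mathcal C$ of positions modulo $\ell$, a random seed independent of $X$, and a string $X'\sim\Pi$ with the following properties:*

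1. *$X'_{\mathcal C}$ depends only on the seed.*
2. *Each $X'_j$ depends only on the seed and at most $\ell$ words of $X$.*
3. *$\Pr[f(X')\ne f(X)]\le\varepsilon/2$.*

*Proof.* We use Doeblin's splitting. Write $X_j=\omega_j(X_{j-1})$ for independent random maps $\omega_j$. With probability $\alpha|\Sigma_j|$, the map $\omega_j$ is marked as a *reset* and is a uniformly random constant. Otherwise it follows the residual transition probabilities. Given $X$, the $\omega_j$ are independent, the law of $\omega_j$ depends only on $(X_{j-1},X_j)$, and $\omega_j$ is a reset with probability at least $\alpha$. The seed supplies the randomness to sample $\omega$ given $X$, together with an independent copy $\omega'$.

Fix $\mathcal C\subseteq[n]$. Call $j$ *active* if, for some $c\in\mathcal C$ with $c\ge j$, none of $\omega'_{j+1},\dots,\omega'_c$ is a reset. Generate $X^{(j)}$ using $\omega'_i$ at the active positions $i\ge j$ and $\omega_i$ elsewhere. Whether $i$ is active depends only on $\omega'_{i+1},\dots,\omega'_n$. Exposing the maps from right to left therefore shows that each hybrid sequence of maps has the law of $\omega$.

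Put $X'=X^{(1)}$, and note that $X=X^{(n+1)}$. Each $X'_c$ with $c\in\mathcal C$ is computed from $\omega'$ alone, starting from a reset or from position $0$. Every other word of $X'$ is computed from the preceding position in $\mathcal C\cup\{0\}$ by fewer than $\ell$ maps. This proves properties 1 and 2.

Suppose that $f(X^{(j)})\ne f(X^{(j+1)})$. Let $j+t$ be the first reset after $j$ among their common maps, or $n+1$ if there is none. The two strings agree outside $I=[j,j+t)$, and $I$ meets $\mathcal C$ because $j$ is active. The best predictor of $f$ from the words outside $I$ is then wrong on one of the two strings.

On either string, this predictor errs with probability at most $\frac12\mathbb E\,s(f,X,I)$. Given that string, the probability of no reset in $(j,j+t)$ is at most $(1-\alpha)^{t-1}$. A union bound over intervals gives
$$\Pr[f(X')\ne f(X)]\le\sum_{I:\ I\cap\mathcal C\ne\emptyset}(1-\alpha)^{|I|-1}\,\mathbb E\,s(f,X,I).$$
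An interval of length $t$ meets a random residue class with probability at most $t/\ell$. The intervals of length $t$ split into $t$ families of disjoint blocks. The average of the right side over $\mathcal C$ is thus at most
$$\frac s\ell\sum_{t\ge1}t^2(1-\alpha)^{t-1}\le\frac{2s}{\alpha^3\ell}\le\frac\varepsilon2.\qquad∎$$

*Proof of Theorem 1.* Fix $\mathcal C$ as in Lemma 7, with residue $c$. By Markov's inequality, with probability at least $1-\varepsilon/4$, the string $y=X'_{\mathcal C}$ satisfies
$$\mathbb E[bs(f,X')\mid X'_{\mathcal C}=y]\le4s/\varepsilon.$$
Fix such a $y$. We represent the conditional law of $X'$ by independent variables.

For $j\notin\mathcal C$, let the level of $j$ be the largest $v$ such that $2^v$ divides $j-c$. Put $j^\pm=j\pm2^v$ and $I_j=(j^-,j^+)\cap[n]$. These intervals are nested or disjoint, and they define a forest as in Section 3. By the Markov property, we can generate the words from the highest level down, drawing $X'_j$ given the words at $j^-$ and $j^+$. Positions outside $[n]$ are ignored.

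At position $j$, this involves at most $\alpha^{-2}$ conditional laws. Each has at most $1/\alpha$ atoms, all of mass at least $\alpha^2$. Represent each law by arcs on a circle of length one. Rotate these partitions in turn so that new endpoints are at distance at least $\alpha^6$ from all earlier ones. This is possible because the forbidden rotations have measure at most $2\alpha^6\alpha^{-4}<1$.

Let $U_j$ be a random arc of the common refinement, chosen with probability equal to its length. Then $U_j$ has atoms of mass at least $\alpha^6$, and $X'_j$ is a function of $U_j$, $X'_{j^-}$, and $X'_{j^+}$. Take the $U_j$ independent, and define $F(U)=f(X')$.

Given $X'$, the $U_j$ remain independent, and the law of $U_j$ depends only on the words at $j^-,j,j^+$. Now let $P$ be closed. If $j\notin P$, then $j^\pm\notin P$. Hence $U_{-P}$ determines $X'_{-P}$, and its law given $X'$ depends only on $X'_{-P}$. The law of $X'$ given $U_{-P}$ is therefore $\Pi(\cdot\mid X'_{-P})$, so
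$$s(F,U,P)=s(f,X',P).$$

It follows that $\mathbb E\,bs^*(F,U)\le4s/\varepsilon$. Since $h=O(\ln(s/\alpha\varepsilon))$, Proposition 3 gives a tree for $F$ with error $\varepsilon/4$ and depth bounded as in (11).

The classifier obtains $y$ from the seed and runs this tree. It samples each requested $U_j$ from three words of $X'$, which costs at most $3\ell$ words of $X$. For the excluded $y$ it answers arbitrarily. Its error is at most $\varepsilon/2+\varepsilon/4+\varepsilon/4$, and fixing its randomness optimally makes it deterministic. ∎

## 5 Limits of the Correspondence

The task behind Theorem 2 tests widely separated digits of a count. Redrawing a block scrambles the low digits and barely moves the high ones. Whatever its size, a block can therefore steer only one of the tested digits.

*Proof of Theorem 2.* We use one fact about the binomial distribution. If $Y\subseteq\mathbb Z$ has period $Q\le\sqrt p/4$ and density $\eta$, then
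$$\eta/2\le\Pr[\operatorname{Bin}(p,\tfrac12)\in Y]\le3\eta/2.\tag{12}$$
Indeed, the mass function is unimodal with maximum at most $1/\sqrt p$, so its absolute increments sum to at most $2/\sqrt p$. The probabilities of any two residues modulo $Q$ thus differ by at most $1/(2Q)$.

**Cells.** Fix an integer $q\ge16$. Put $m_0=0$, $m_i=q^{3^i}$ for $1\le i\le q+1$, and $w=m_{q+1}$. Let
$$Z_i=\{t\in\mathbb Z: t\bmod qm_i<m_i\},$$
the integers whose base-$q$ digit in position $3^i$ is zero. Its period satisfies $qm_i\le\sqrt{m_{i+1}}/4$.

A *cell* is a string $x$ of $w$ bits. It is *good* if its number of ones, $|x|$, lies in $Z_1\cap\dots\cap Z_q$. By (12), the probability $\mu_0$ of this event lies between $\frac12q^{-q}$ and $\frac32q^{-q}$.

For $0\le i\le q$, let $Y_i$ be the set of integers within distance $m_{i+1}$ of $Z_{i+1}\cap\dots\cap Z_q$, where an empty intersection is $\mathbb Z$. This intersection is a disjoint union of intervals of length $m_{i+1}$, so $Y_i$ has density at most $3q^{i-q}$. If $m_i\le|P|\le m_{i+1}$, then
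$$\Pr[\text{good}\mid x_{-P}]\le\tfrac32q^{1-i}\,\mathbf 1[\,|x|\in Y_i\,].$$
The indicator appears because redrawing $P$ moves the count by at most $m_{i+1}$. The first factor is trivial for $i\le1$, and otherwise follows from (12) applied to a translate of $Z_1\cap\dots\cap Z_{i-1}$. Summing over $i$ and applying (12) to each $Y_i$,
$$\mathbb E\max_P\Pr[\text{good}\mid x_{-P}]\le\tfrac{27}4(q+1)q^{1-q}\le q^3\mu_0.\tag{13}$$

**The task.** A *tribe* consists of $r=3^q$ cells and is good if all of them are. This has probability $\mu=\mu_0^r$. Take $N=\lfloor1/\mu\rfloor$ disjoint tribes, and let $f=1$ exactly when some tribe is good. For each tribe, let $M$ be the maximum over $P$ of the probability that it is good given $x_{-P}$. This maximum factors over cells, so (13) gives $\mathbb EM\le q^{3r}\mu=w\mu$.

**Sensitivity.** In any partition, at most $rw$ blocks meet a given tribe. If $f(x)=1$, only blocks meeting a fixed good tribe have nonzero variance, so $bs(f,x)\le rw$. If $f(x)=-1$, then $s(f,x,P)$ is at most four times the sum of $M$ over the tribes that meet $P$. Hence
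$$\widehat{bs}(f)\le rw+4rw\cdot Nw\mu\le w^3=:s.$$

**Reading complexity.** Consider a tree of depth at most $N/10$, and let each read reveal a whole tribe. With probability at least $0.9$, it sees no good tribe. In that case, the conditional probability of $f=-1$ is $(1-\mu)^{N'}$ with $0.9N\le N'\le N$, which lies in $[0.3,0.5]$. The error is at least $0.27$. Therefore
$$D_{1/4}(f)>N/10\ge q^{(q-1)r}=s^{(q-1)/9}.$$
Finally, $\ln\ln s=(q+2)\ln3+\ln\ln q\le2(q-1)$. ∎

**Role of Variance.** The superpolynomial gap comes from weighting changes by their probability. On bit strings, call a block *sensitive* at $x$ if flipping it changes $f(x)$. Let $b(f,x)$ be the largest number of disjoint sensitive blocks. This is Nisan's measure, and it is the analogue of what annotators were asked to find in Experiment 2 of Hahn et al.

**Proposition 8.** *For uniform bits and nonconstant $f$, we have $D_\varepsilon(f)\le C\,\bar b^{\,6}/\varepsilon^{11}$, where $\bar b=\mathbb E\,b(f,X)$.*

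*Proof.* We use the routing lemma of Turturean (2026), in a form that follows directly from Blanc et al. (2026, Lemma 2.10). Call $(x,y)$ *opposed* if $f(x)=1$ and $f(y)=-1$. Suppose that each opposed pair is assigned a set containing no block sensitive at $x$. The lemma assigns to each such pair a point $z$ that satisfies $f(z)=1$ and agrees with $y$ on this set. Moreover, for independent uniform $x,y$ and every $i$,
$$\Pr[(x,y)\text{ opposed},\ z_i\ne y_i]\le p_i/4,$$
where $p_i$ is the influence of $i$ on $f$.

Let $\gamma=\Pr[(x,y)\text{ opposed}]$, and put $r=\bar b/\gamma$, $t=\lceil8\bar b/\gamma\rceil$, and $\eta=\gamma/(8t\bar br)$. Let $H_y$ be the union of a maximal family of disjoint blocks of size at most $r$ that are sensitive at $y$. Then $\mathbb E|H_y|\le\bar br$. The set $V=\{i:\Pr[i\in H_y]\ge\eta\}$ thus has size at most $\bar br/\eta=O(\bar b^5/\gamma^4)$.

Draw $t$ independent copies of $H_y\setminus V$. Each meets another with probability at most $t\eta\bar br$. Of those that meet no other, at most $b(f,x)$ contain a block sensitive at $x$. So $H_y\setminus V$ contains such a block with probability at most $\bar b/t+t\eta\bar br\le\gamma/4$. Assign the empty set to these pairs, and $H_y\setminus V$ to the other opposed pairs.

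For the latter pairs, maximality shows that the block on which $y$ and $z$ differ either has size greater than $r$ or meets $V$. Since $\sum_ip_i\le\bar b$,
$$\gamma\le\frac\gamma4+\frac{\bar b}{4r}+\frac{|V|}4\max_ip_i.$$
Thus $\gamma=O(\bar b\,(\max_ip_i)^{1/5})$.

Now read most influential bits, as in Stage 1, for fewer than $D$ rounds, until $\mathbb E\max_ip_i\le\bar b/D$. With probability at least $1-\varepsilon/2$, the restricted function has average $b$ at most $4\bar b/\varepsilon$ and all influences at most $4\bar b/(\varepsilon D)$. By the inequality just proved, its majority label then errs with probability $O((\bar b/\varepsilon)^{6/5}D^{-1/5})$. This is at most $\varepsilon/2$ for the stated $D$. ∎

By Theorem 2 and Proposition 8, $\bar b$ can be superpolynomially larger than $\widehat{bs}$.

**Role of the Distribution.** Theorem 1 needs some assumption on $\Pi$. Let $\Pi$ be uniform on a binary code with $2^{\Omega(n)}$ words and distance $\Omega(n)$. Only blocks of linear size can change, so every task has $bs=O(1)$. Counting decision trees shows that a random task nevertheless has $D_{1/4}=\Omega(n)$.

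**Role of Discrete Labels.** The theorem does not extend to continuous scores. On uniform $\pm1$ bits, the function $\tanh(n^{-1/2}\sum_ix_i)$ has $s(f,x,P)\le|P|/n$, and hence $bs\le1$. Reading $o(n)$ bits explains a vanishing fraction of its variance.

## 6 Discussion

The closest earlier results concern the uniform distribution. Smyth (2002) obtained shallow approximating trees from short certificates on most inputs. Turturean (2026) obtained influential variables from fractional certificates; see also Huffstutler et al. (2026) and Bansal et al. (2026). Pointwise, $bs(f,x)\le b(f,x)$, and $b(f,x)$ is at most the fractional certificate complexity. Theorem 1 therefore starts from a weaker hypothesis, and Theorem 2 shows that polynomial conclusions fail under it. Only Proposition 8 relies on this recent work.

**Dependent Inputs.** Koehler et al. (2024) extend influence and junta theorems to rapidly mixing measures. Chandrasekaran et al. (2026) show that noise-stable functions have low-degree approximations under such measures. Both results rest on notions of sensitivity that are small for the tribes function, so their hypotheses cannot yield a subexponential bound on reading complexity.

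**Sources of the Techniques.** The greedy classifier and its stopping argument follow Aaronson and Ambainis (2014). Tracking a function while its input is gradually revealed is familiar from Eldan and Gross (2022) and Chen and Eldan (2022). The hybrid argument in Lemma 7 follows the pattern of O'Donnell et al. (2005). Sampling independent variables back from the observed input goes back to Furst et al. (1991), and was developed for graphical models in the first version of Chandrasekaran et al. (2026). The main new steps are the conversion of influence growth into resampled blocks, the forgetting rule that cancels exceptional growth, and the digit construction.

**Implications for NLP.** Under a smoothed $k$-gram model, every low-sensitivity task has an accurate classifier with short and exactly faithful rationales, since the words it reads determine its prediction. That classifier also has low sensitivity on *every* input. The result is structural: the bounds are too large to be informative at sentence length, and we give no training procedure. Moreover, the estimator of Hahn et al. searches a restricted family of blocks and so approximates $\widehat{bs}$ from below, whereas Theorem 1 requires an upper bound.

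## 7 Conclusion

Up to approximation and a quasi-polynomial, the block sensitivity of Hahn et al. equals the number of words that a classifier must read, under every smoothed $k$-gram model. The relation is provably not polynomial. For uniform bits and error $1/4$, the optimal bound lies between $s^{\Omega(\log\log s)}$ and $s^{O(\log s)}$, and closing this gap remains open.

## References

- S. Aaronson and A. Ambainis. 2014. The need for structure in quantum speedups. *Theory of Computing*, 10:133–166.
- N. Bansal, S. Lovett, and M. Sinha. 2026. An average-case Talagrand inequality with applications to quantum speedups. arXiv:2612.10644.
- M. Ben-Or and N. Linial. 1985. Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*.
- G. Blanc, J. Docter, C. Strassle, and L.-Y. Tan. 2026. Proof of the Aaronson–Ambainis conjecture: An exposition. arXiv:2611.11626.
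- G. Chandrasekaran, J. Gaitonde, A. Moitra, and A. Vasilyan. 2026. Low-degree learning from localization schemes. arXiv:2604.06109.
- Y. Chen and R. Eldan. 2022. Localization schemes: A framework for proving mixing bounds for Markov chains. *FOCS*.
- R. Eldan and R. Gross. 2022. Concentration on the Boolean hypercube via pathwise stochastic analysis. *Inventiones Mathematicae*, 230.
- E. Friedgut. 1998. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18:27–35.
- M. Furst, J. Jackson, and S. Smith. 1991. Improved learning of AC⁰ functions. *COLT*.
- M. Hahn, D. Jurafsky, and R. Futrell. 2021. Sensitivity as a complexity measure for sequence classification tasks. *TACL*, 9:891–908.
- H. Huang. 2019. Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. *Annals of Mathematics*, 190:949–955.
- T. Huffstutler, D. Miloschewsky, and S. Podder. 2026. A short proof of the Aaronson–Ambainis conjecture. arXiv:2611.12795.
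- F. Koehler, N. Lifshitz, D. Minzer, and E. Mossel. 2024. Influences in mixing measures. *STOC*.
- N. Nisan. 1991. CREW PRAMs and decision trees. *SIAM Journal on Computing*, 20:999–1007.
- R. O'Donnell. 2014. *Analysis of Boolean Functions*. Cambridge University Press.
- R. O'Donnell, M. Saks, O. Schramm, and R. Servedio. 2005. Every decision tree has an influential variable. *FOCS*.
- C. Smyth. 2002. Reimer's inequality and Tardos' conjecture. *STOC*.
- D. Turturean. 2026. A proof of the Aaronson–Ambainis conjecture. arXiv:2611.09773.
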